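# Learning the Temperature Can Make Epistemic-Risk-Seeking Policy Optimization Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donoghue (2023) casts exploration as a zero-sum game between a policy and a scalar temperature. The exact solution has $\tilde O(\sqrt T)$ Bayesian regret, and it was left open whether the stochastic gradient algorithm for the game, ERSAC, has a similar guarantee. We give a negative answer for tabular ERSAC with count-based uncertainty and a small constant step size. On a problem with horizon two, two actions and $S$ states, to which the exact guarantee applies, its regret is linear for $e^{\Omega(S)}$ episodes. This holds for every step size below an inverse polynomial in the problem parameters, provided the initial temperature is at most a small multiple of $\sqrt S$. With Monte Carlo targets and an inverse-polynomial step size, freezing the temperature at a small constant yields a near-optimal policy for the same problem in polynomially many episodes.

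We then study an idealized actor that solves the game exactly but stays uniform at unvisited states. Under the optimism condition of K-learning, its regret bound gains an additive term equal to a polynomial times $e^{8L/\sigma^2}$, where $L$ is the horizon and $\sigma$ the uncertainty scale. For $1\le\sigma^2\ll L/\log L$, an example shows that this exponent is correct up to a constant factor. Capping the temperature at $\sigma^2/4L$ removes the exponential term, whereas no cap of $40\sigma^2/L$ or more does.

## 1 Introduction

A reinforcement learning agent needs experience at a state for two reasons: to find out what its actions do there, and to train its policy to take the right one. Regret analyses of optimistic algorithms usually account only for the first, because they assume that the agent can plan exactly. An actor-critic agent needs both. A bonus that is large enough to resolve its uncertainty may therefore be too small to train its policy.

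This matters most when the size of the bonus is itself optimized. K-learning (O'Donoghue, 2021) uses a bonus inversely proportional to a temperature $\tau$, together with entropy regularization of weight $\tau$. O'Donoghue (2023) rewrote it as a game in which the policy maximizes the optimistic value and $\tau$ minimizes it. That paper bounds the regret of the exact solution, proposes the epistemic-risk-seeking actor-critic (ERSAC), and asks for a regret bound for such a gradient algorithm. It also reports that, on DeepSea, learning $\tau$ is more robust than fixing it. The later regret bounds of Tarbouriech et al. (2023), who use one temperature per state-action pair, again concern an exactly solved problem. Optimistic policy optimization does have guarantees when the actor is also updated away from the sampled trajectory (Shani et al., 2020; Lin et al., 2026).

Several nearby negative results are known. Li et al. (2021) show that unregularized softmax policy gradient can need $S^{2^{\Omega(1/(1-\gamma))}}$ iterations at discount $\gamma$, even from a uniform initial distribution. That bound is polynomial in $S$ for a fixed effective horizon, and the algorithm has no bonus. Laroche & Tachet des Combes (2021) show that on-policy updates undertrain rarely visited states. Our first example uses this effect, along with the $1/t$ decay of a disfavored action under softmax updates (Mei et al., 2020). Rashid et al. (2020) show that pessimistic initial values can defeat count-based bonuses, which is a value-based relative of our second example. Kolter & Ng (2009) and Cesa-Bianchi et al. (2017) identify limitations of $1/n$ bonuses and of Boltzmann exploration, respectively. None of these results covers a bonus whose scale is learned and can grow without bound. To our knowledge, no lower bound specific to ERSAC was known.

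In this paper we show that the temperature player does not supply the extra exploration that the actor needs. We prove this for an actor that takes small gradient steps, and for an actor that optimizes perfectly at every state it has seen. For the latter we also prove a matching upper bound and locate, within a constant factor, the temperature cap that repairs it. All of our results are tabular and use count-based uncertainty.

## 2 Preliminaries

We consider layered episodic MDPs with horizon $L$, $S$ states in total, $A\ge2$ actions, and mean rewards in $[-1,1]$. The MDP is drawn from a prior $\phi$, and its layers are independent under the prior and under every posterior. We write $\mathbb E_t$ for expectation given the history before episode $t$, and $\bar r_t,\bar P_t$ for the posterior mean rewards and transitions. If $(s,a)$ has been visited $n_t(s,a)$ times, its uncertainty is
$$\sigma_t^2(s,a)=\frac{\sigma^2}{\max(n_t(s,a),1)},\qquad \sigma\ge1 .$$
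Entropy is denoted by $H$. For $x\in[0,1]$, $H(x)$ is the binary entropy.

### 2.1 Regret

Let $V^\pi$ be the expected return of policy $\pi$, and let $V^\star$ be the optimal return. An algorithm that plays $\pi_1,\dots,\pi_N$ over $T=NL$ timesteps has Bayesian regret
$$\mathcal{BR}(N)=\mathbb E\sum_{t=1}^N\big(V^\star-V^{\pi_t}\big).$$
We write $\iota=2+\log N$.

## 3 Saddle-Point Problem

Let $\bar V_t(\pi)$, $U_t(\pi)$ and $\mathcal H_t(\pi)$ be the expected sums of $\bar r_t(s_l,a_l)$, $\sigma_t^2(s_l,a_l)$ and $H(\pi(s_l,\cdot))$ along a trajectory generated by $\pi$ and $\bar P_t$. The game of O'Donoghue (2023) is
$$\max_{\pi\in\Pi}\ \min_{\tau>0}\ J^\pi_{t,\tau},\qquad J^\pi_{t,\tau}=\bar V_t(\pi)+\frac{U_t(\pi)}{2\tau}+\tau\mathcal H_t(\pi).\tag{1}$$

By layerwise independence, $\bar P_t$ gives the predictive law of the next trajectory, and $\bar V_t(\pi)=\mathbb E_tV^\pi$. The uncertainties collected at any one state-action pair over $N$ episodes sum to at most $\sigma^2\iota$. Every algorithm therefore satisfies
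$$\mathbb E\sum_{t=1}^N U_t(\pi_t)\le\sigma^2SA\iota.\tag{2}$$

Optimism comes from the following Bellman inequality of O'Donoghue (2021). Define $W_{t,\tau}(s)=\tau\log\sum_a\mathbb E_te^{Q^\star(s,a)/\tau}$, with $W_{t,\tau}=0$ at the terminal state.

**Assumption 1.** For all $t$, all $\tau>0$ and all $(s,a)$,
$$\tau\log\mathbb E_te^{Q^\star(s,a)/\tau}\le\bar r_t(s,a)+\frac{\sigma_t^2(s,a)}{2\tau}+\sum_{s'}\bar P_t(s'\mid s,a)W_{t,\tau}(s').$$

The assumption holds if the transitions are known and each mean reward is $\sigma_t(s,a)$-sub-Gaussian under the posterior. This follows from layerwise independence and Hölder's inequality. Both of our examples are of this kind for every $\sigma\ge1$.

Jensen's inequality gives $W_{t,\tau}(s)\ge\mathbb E_tV^\star(s)$. Backward induction then shows that Assumption 1 implies $\max_\pi J^\pi_{t,\tau}\ge\mathbb E_tV^\star$. Over the class of all policies strong duality holds, because $J$ is concave in the occupancy measure and convex in $\tau$. Under these two conditions, Corollary 1 of O'Donoghue (2023) states that solving (1) over all policies in every episode gives
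$$\mathcal{BR}(N)\le\tilde O\big(\sigma\sqrt{SAT}\big).\tag{3}$$
We ask how much of (3) survives when the actor is trained only where the agent goes.

## 4 A Lower Bound for Epistemic-Risk-Seeking Actor-Critic

ERSAC samples a trajectory and takes one gradient step of size $\eta$ in the actor, the critic and $\tau$. We analyze it with a tabular softmax actor, a tabular critic and TD($\lambda$) targets. Appendix A gives the updates.

**The prior $\phi_m$.** The horizon is two, the actions are $\{0,1\}$, and every episode starts at $o$.

- Action $0$ at $o$ pays $1/2$ and leads to $z$. At $z$, action $0$ pays $1/4$ and action $1$ pays $0$.
- Action $1$ at $o$ pays $0$ and leads to one of $m$ leaves $x_1,\dots,x_m$, chosen uniformly. At each leaf one action pays $+1$ and the other pays $-1$.

Rewards are noiseless. The only unknowns are the good actions at the leaves, which are independent and uniform. Thus $S=m+2$ and $V^\star=1$, and action $0$ at $o$ loses at least $1/4$. By (3), the exact solution of the game has regret $\tilde O(\sigma\sqrt{mN})$.

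**Theorem 1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $\sigma\ge1$ and $\lambda\in[0,1]$. Put $\ell=m/10^6$ and $\Lambda=m\sigma\max(1,1/\tau_1)$, where $\tau_1$ is the initial temperature. Suppose that*
$$0<\tau_1\le\sqrt\ell,\qquad 0<\eta\le\Lambda^{-20},\qquad N\le e^{\ell}.$$
*Then on every MDP in the support of $\phi_m$, with probability at least $0.99$, ERSAC has $V^\star-V^{\pi_t}\ge1/240$ for all $t\le N$ and takes the optimal first action in at most $m/\eta$ of these episodes. In particular, $\mathcal{BR}(N)\ge N/250$.*

The proof is in Appendix B, and we have not optimized the constants. Informally, the failure has three parts.

- **The actor abandons the leaves before it has trained them.** Untrained leaves are worth about zero. The probability of visiting them decays roughly like $1/(\eta t)$, which gives about $(\log N)/\eta$ visits. Training them takes about $m/\eta$ visits.
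- **The bonus stays small.** The rarely taken actions remain uncertain, and each time one is taken $\tau$ is pushed up. This keeps $\sigma_t^2/2\tau$ far below the reward gaps.
- **The entropy term has a fixed budget.** Entropy pushes $\tau$ down. As a result, $\eta$ times the total entropy reward is at most $\tau_1^2+1$.

Taking $m=\lceil10^6\log N\rceil$ gives the following consequence. It covers every tuning of the form $\eta=N^{-\alpha}$ with $\alpha>0$.

**Corollary 1.** *Fix $\sigma\ge1$, $\tau_1>0$ and $\lambda\in[0,1]$. For all large $N$ there is a prior satisfying Assumption 1, with $L=A=2$ and $S=O(\log N)$, on which tabular ERSAC has $\mathcal{BR}(N)\ge N/250$ for every $\eta\le(\log N)^{-21}$. For these step sizes, no bound of the form $\mathrm{poly}(S,A,L)\,N^{1-\delta}$ with $\delta>0$ can hold.*

### 4.1 Freezing the temperature

The same actor solves the example if the temperature update is deleted.

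**Proposition 1.** *Fix $\tau\in(0,1/20]$, and let $m$ be sufficiently large depending on $\tau$. Run ERSAC with $\tau_t\equiv\tau$, $\lambda=1$, $\sigma\ge1$ and $\eta\le(\tau/m\sigma)^{20}$. On every MDP in the support of $\phi_m$, with probability at least $0.99$,*
$$V^\star-V^{\pi_t}\le20e^{-1/(10\tau)}\qquad\text{for all }\ m^3/\eta\le t\le e^m.$$

For example, take $\sigma=\lambda=1$, a small constant $\tau_1$, and $\eta=(\tau_1/m)^{20}$. The frozen algorithm is near-optimal after polynomially many episodes. The algorithm that learns $\tau$ from the same initial value needs exponentially many.

## 5 Exact Optimization at Visited States

One might hope to avoid Theorem 1 by using a better optimizer. However, a tabular actor trained on observed states cannot change its policy at a state it has never seen. We now remove every other limitation.

Let $\Pi_t$ be the set of policies that are uniform at all states not visited before episode $t$. Fix a cap $\bar\tau\in(0,\infty]$. The *local solver* plays the exact saddle point of (1) over $\pi\in\Pi_t$ and $\tau\le\bar\tau$. The choice $\bar\tau=\infty$ is the original temperature rule.

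For fixed $\tau$, the best policy in $\Pi_t$ is found by backward induction. Set
$$K(s,a)=\bar r_t(s,a)+\frac{\sigma_t^2(s,a)}{2\tau}+\sum_{s'}\bar P_t(s'\mid s,a)J(s'),$$
$$J(s)=\sum_a\pi(s,a)K(s,a)+\tau H(\pi(s,\cdot)),$$
with $\pi(s,a)\propto e^{K(s,a)/\tau}$ at visited states.

The resulting value $F_t(\tau)=\max_{\pi\in\Pi_t}J^\pi_{t,\tau}$ is smooth and convex, and it diverges as $\tau\to0$ and as $\tau\to\infty$. Let $\tau_t$ minimize it subject to the cap, and let $\pi_t$ be the corresponding policy. The convex function $\tau\mapsto J^{\pi_t}_{t,\tau}$ touches $F_t$ from below at $\tau_t$, so the two have the same derivative there. Hence $\tau_t$ also minimizes $J^{\pi_t}_{t,\tau}$ subject to the cap, and
$$U_t(\pi_t)\ge2\tau_t^2\mathcal H_t(\pi_t),\quad\text{with equality if }\tau_t<\bar\tau.\tag{4}$$

Our first observation is that a high temperature forces the agent to collect uncertainty.

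**Lemma 1.** *Suppose that in $k$ of the layers, $\bar P_t(\cdot\mid s,a)$ does not depend on $a$ at any state $s$. Then the local solver has $U_t(\pi_t)\ge\frac k2\tau_t^2e^{-1-2/\tau_t}$.*

The last layer always qualifies. Together with (2), the lemma limits the number of episodes with a high temperature.

**Theorem 2.** *Under Assumption 1, the local solver satisfies*
$$\mathcal{BR}(N)\le\sigma\sqrt{2SAT\iota\log A}+\begin{cases}175\,SA\iota\,L^3\sigma^{-2}\,e^{8L/\sigma^2},&\bar\tau=\infty,\\[2pt] 2LSA\iota,&\bar\tau=\sigma^2/4L.\end{cases}$$

The cap makes an unvisited state worth more than any achievable return, which is the idea behind R-max (Brafman & Tennenholtz, 2002). The next result shows that neither the exponent nor the cap can be improved by more than a constant factor.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $L\ge3$ there is a prior with $A=2$ and $S\le2L^2$, satisfying Assumption 1 for every $\sigma\ge1$, on which the local solver has $\mathcal{BR}(N)\ge T/20$ whenever*
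$$\sigma^2(1+\log N)\le cL\qquad\text{and}\qquad 40\sigma^2/L\le\bar\tau\le\infty.$$

The prior in Theorem 3 is a point mass, so the obstacle is entirely one of training the actor.

When only the rewards are uncertain, $\sigma=O(1)$ can suffice for (3), and yet the local solver can need $e^{\Omega(L)}$ episodes. Its bound becomes polynomial once $\sigma^2$ is of order at least $L/\log L$. In particular, the calibration $\sigma=\Theta(L)$ used for unknown transitions protects the local solver. That calibration does not protect ERSAC, since Theorem 1 has $L=2$.

## 6 Conclusion

Minimizing the optimistic value over $\tau$ chooses a bonus that suffices for an exact planner. It can be too small for an actor that learns only where it goes. Small-step tabular ERSAC can take time exponential in the number of states at horizon two. An actor that is exact at all visited states has a worst-case burn-in whose exponent is of order $L/\sigma^2$, and a temperature cap of $\sigma^2/4L$ removes it.

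## A Main algorithm

This is Algorithm 1 of O'Donoghue (2023) for $L=A=2$, with one logit per state-action pair and one episode per update. The sign of the entropy term follows the objective (1) and the gradient formula in that paper. Its pseudocode prints the opposite sign.

Let $\theta(s)$ be the log-odds of action $1$ at $s$, and let $v(s)$ be the critic. Both start at zero. In episode $t$, sample $(s_1,a_1,r_1,s_2,a_2,r_2)$ using $\pi_t$. With $Y_l=\hat K_l-\tau_t\log\pi_t(s_l,a_l)$, the targets are
$$\hat K_2=r_2+\frac{\sigma_t^2(s_2,a_2)}{2\tau_t},\qquad \hat K_1=r_1+\frac{\sigma_t^2(s_1,a_1)}{2\tau_t}+\lambda Y_2+(1-\lambda)v_t(s_2).$$
Write $\Delta$ for the change from episode $t$ to episode $t+1$. For $l=1,2$, with $x=\pi_t(s_l,1)$,
$$\Delta\theta(s_l)=\eta\Big[(a_l-x)\big(\hat K_l-v_t(s_l)\big)-\tau_tx(1-x)\theta_t(s_l)\Big],\qquad \Delta v(s_l)=\eta\big(Y_l-v_t(s_l)\big).$$
The temperature update is
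$$\Delta\tau=X_t-\eta h_t,\qquad X_t=\frac{\eta u_t}{2\tau_t^2},$$
where $u_t=\frac12\sum_l\sigma_t^2(s_l,a_l)$ and $h_t=\frac12\sum_lH(\pi_t(s_l,\cdot))$.

If $\tau$ ever becomes nonpositive, the algorithm may be continued in any way. This does not happen on the event constructed below.

## B Proofs

### B.1 Proof of Theorem 1

Fix an MDP in the support of $\phi_m$. In B.1 and B.2, all expectations are conditional on this MDP. Constants in $O(\cdot)$ are absolute, and we use $m\ge m_0$ freely. Put
$$t_0=\lceil\eta^{-3/4}\rceil,\qquad\tau_-=\sqrt\eta/m^2.$$
A probability $x$ with log-odds $\theta$ satisfies
$$x(1-x)|\theta|\le H(x)\le x(2+|\theta|).\tag{5}$$

**Lemma 2.** *For $t\le t_0+1$, every $|\theta_t(s)|$, every $|v_t(s)|$ and $|\tau_t-\tau_1|$ is at most $\Lambda^{-3}$. With probability at least $0.999$, for all $t>t_0$ and all $(s,a)$,*
$$\sigma_t^2(s,a)\le\Lambda^2\eta^{3/4},\qquad\text{and hence}\qquad\frac{\sigma_t^2(s,a)}{2\tau_t}\le\frac1m\ \text{ if }\tau_t\ge\tau_-.\tag{6}$$

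*Proof.* While the first claim holds, $\tau_1/2\le\tau_t\le m$ and all action probabilities are at least $0.4$. Each parameter then moves by
$$O\big(\eta\,(m+\sigma^2\max(1,\tau_1^{-2}))\big)\le\eta\Lambda^2/2$$
per episode. Over $t_0$ episodes the total is at most $\eta^{1/4}\Lambda^2\le\Lambda^{-3}$. This proves the first claim by induction.

In each of these episodes, every state-action pair has conditional probability at least $1/(8m)$. By a Chernoff bound, all counts reach $t_0/(16m)$ except with probability $2(m+2)e^{-t_0/(64m)}\le0.001$. On that event $\sigma_t^2\le16m\sigma^2\eta^{3/4}\le\Lambda^2\eta^{3/4}$. Dividing by $2\tau_-$ gives at most $\Lambda^4\eta^{1/4}\le1/m$. ∎

If $N\le t_0$, the theorem follows from the first claim of the lemma. Assume from now on that $N>t_0$, and condition on the count event, which is determined by the first $t_0$ episodes.

**A stopping time.** Write
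$$p_t=\pi_t(o,1),\qquad q_t=\pi_t(z,1),\qquad\xi_t=\theta_t(o),\qquad\zeta_t=\theta_t(z).$$
Call an episode *exploratory* if it contains $(o,1)$ or $(z,1)$, and let $I_t$ be the indicator of this event. Its conditional probability is $\epsilon_t=p_t+(1-p_t)q_t\ge\max(p_t,q_t)$. Define
$$C_t=\eta\sum_{t_0<k<t}\epsilon_k,\qquad Z_t=\sum_{i=1}^m\big(|\theta_t(x_i)|+|v_t(x_i)|\big).$$
Let $\nu$ be the first $t\in(t_0,N]$ at which one of the conditions
$$\tau_-\le\tau_t\le m,\qquad|\xi_t|,|\zeta_t|\le m,\qquad C_t\le m/100,\qquad Z_t\le m/8\tag{7}$$
fails, and let $\nu=N+1$ if there is no such time. By Lemma 2, (7) holds at $t_0+1$. Also $C_\nu\le m/100+\eta$. Unlabeled sums below run over $t_0<t<\nu$.

**Two likely events.** For $t_0<t<\nu$, all log-odds are at most $m$ in absolute value, and all bonuses are at most $1/m$. Hence $Y_2=O(m^2)$. Each critic value is a convex combination of its value at $t_0+1$ and earlier targets. It follows in turn that the second-layer critic values, $\hat K_1$, $Y_1$ and $v_t(o)$ are $O(m^2)$.

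Consider the five quantities
$$\Delta\xi,\qquad\Delta\zeta,\qquad\Delta Z,\qquad\eta I_t,\qquad\eta\tau_th_t.$$
Each is $O(\eta m^2)$. When $I_t=0$, (5) gives $h_t\le2m\epsilon_t$, and the update rules show that all five are $O(\eta m^2\epsilon_t)$. Each therefore has conditional second moment $O(\eta^2m^4\epsilon_t)$, and these moments sum to $O(\eta m^5)$. Doob's $L^2$ inequality shows that the following event has probability $1-O(m^{-15})$.

> **(E1)** For each of the five quantities, the running sum of its deviations from its conditional mean stays in $[-1,1]$ up to time $\nu$.

For a fixed starting time $k$, the process $\prod_{i=k}^j(1-I_i)e^{\epsilon_i}$ is a nonnegative supermartingale in $j$. The maximal inequality and a union bound over $k$ show that the next event has probability at least $1-Ne^{-m}$.

> **(E2)** On every run of consecutive non-exploratory episodes in $(t_0,\nu)$, the $\epsilon_t$ sum to at most $m$.

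The count event, (E1) and (E2) hold together with probability at least $0.99$. We work on their intersection and show that (7) holds at time $\nu$.

**Step 1: the temperature stays above $\tau_-$.** By (E1), the number of exploratory episodes before $\nu$ is at most
$$t_0+(C_\nu+1)/\eta\le m/\eta.\tag{8}$$
This bounds the counts of $(o,1)$ and $(z,1)$, so every exploratory episode before $\nu$ has $u_t\ge\eta/(2m)$. If in addition $\tau_t\le2\tau_-$, then $X_t\ge\eta m^3/16\ge3\eta m^2$.

Cut $(t_0,\nu)$ into blocks, starting a new block at each exploratory episode. By (E2), the terms $\eta h_t$ in one block total at most $\eta(1+2m^2)\le3\eta m^2\le\tau_-$. There are two cases.

- A block that starts above $2\tau_-$ stays above $\tau_-$. The first block is of this kind.
- Any other block opens with a gain of at least $3\eta m^2$, so it never falls below its starting value.

By induction over the blocks, $\tau_\nu\ge\tau_-$.

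**Step 2: the entropy budget.** We have $\sum u_t\le\sigma^2(m+2)(2+\ell)\le\Lambda^2$. Using $\tau_t\ge\tau_-$ and (6),
$$X_t\le\Lambda^{-9},\qquad\sum X_t\le\Lambda^6,\qquad\sum2\tau_tX_t\le\sqrt\eta\,m^2\Lambda^2\le\Lambda^{-6}.$$
Since $\eta h_t\le\eta\le\tau_t$, squaring the temperature update gives
$$\tau_{t+1}^2\le\tau_t^2+2\tau_tX_t+X_t^2-\eta\tau_th_t.$$
Summing and applying Lemma 2,
$$\tau_\nu^2+\eta\sum\tau_th_t\le\tau_1^2+1\le\ell+1.$$
Thus $\tau_\nu\le m$. By (E1),
$$B:=\eta\sum\tau_t\,\mathbb E_th_t\le\ell+2.\tag{9}$$
Let $\bar H_t$ be the average policy entropy over the leaves. For use below, note that
$$2\,\mathbb E_th_t=H(p_t)+p_t\bar H_t+(1-p_t)H(q_t).\tag{10}$$

**Step 3: there is little exploration.** Let $\mu_a=\mathbb E_t[\hat K_1\mid a_1=a]$. The baseline $v_t(o)$ cancels in expectation, so
$$\mathbb E_t\Delta\xi=\eta p_t(1-p_t)(\mu_1-\mu_0-\tau_t\xi_t).$$
All targets at $z$ are nonnegative. Hence $v_t(z)\ge0$ and $\mu_0\ge1/2$. The mean reward at leaf $x_i$ is $\pm\tanh(\theta_t(x_i)/2)$, which gives
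$$\mu_1\le\frac2m+\frac{Z_t}m+\tau_t\bar H_t\le\frac14+\tau_t\bar H_t.$$
Together with the same calculation at $z$, this yields
$$\begin{aligned}\mathbb E_t\Delta\xi&\le\eta p_t(1-p_t)\big(-\tfrac14+\tau_t\bar H_t-\tau_t\xi_t\big),\\ \mathbb E_t\Delta\zeta&\le\eta(1-p_t)q_t(1-q_t)\big(-\tfrac18-\tau_t\zeta_t\big).\end{aligned}\tag{11}$$

We claim that
$$-\ell-4\le\xi_t,\zeta_t\le4\qquad\text{for all }t\le\nu.\tag{12}$$
A single step changes $\xi$ by at most $1$. By (E1), its martingale part changes by at most $2$ over any interval. During an excursion above $1$, its drift is nonpositive by (11), so $\xi\le4$. During an excursion below $-\ell$, we have $p_t\le e^{-\ell}\le1/N$ and $|\mathbb E_t\Delta\xi|=O(\eta m^2p_t)$. The total drift is then at most $1$ in absolute value, so $\xi\ge-\ell-4$. The argument for $\zeta$ is the same, with $q_t$ in place of $p_t$.

By (12), both $1-p_t$ and $1-q_t$ are at least $1/60$. Adding the inequalities in (11) and using (5) and (10),
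$$\mathbb E_t(\Delta\xi+\Delta\zeta)\le-\frac{\eta\epsilon_t}{480}+2\eta\tau_t\,\mathbb E_th_t.$$
Now sum over $t$. Lemma 2, (12), (9) and (E1) give
$$\frac{C_\nu}{480}\le1+2(\ell+4)+2B+2\le4\ell+15\le5\ell.$$
Hence $C_\nu\le2400\ell\le m/100$.

**Step 4: the leaves stay untrained.** At a visited leaf $x$, with policy entropy $H_x$,
$$\Delta|\theta(x)|\le\eta\big(|\hat K_2|+|v_t(x)|+\tau_tH_x\big),\qquad\Delta|v(x)|\le\eta\big(|Y_2|-|v_t(x)|\big).$$
The critic terms cancel when these are added. Moreover $|\hat K_2|\le2$, and the mean of $|Y_2|$ over the action is at most $2+\tau_tH_x$. By (10),
$$\mathbb E_t\Delta Z\le\eta p_t(4+2\tau_t\bar H_t)\le4\eta\epsilon_t+4\eta\tau_t\,\mathbb E_th_t.$$
Since $Z_{t_0+1}\le1$, (E1) gives $Z_\nu\le2+4C_\nu+4B\le m/8$.

Every condition in (7) therefore holds at $\nu$, which forces $\nu=N+1$. By (12),
$$V^\star-V^{\pi_t}\ge(1-p_t)/4\ge1/240\qquad\text{for all }t\le N,$$
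and (8) bounds the number of optimal first actions. Regret is nonnegative on the remaining event, so $\mathcal{BR}(N)\ge0.99N/240\ge N/250$. ∎

### B.2 Proof of Proposition 1

Lemma 2 also holds when $\tau$ is frozen. Condition on its count event, so that all bonuses after $t_0$ are at most $1/m$.

Let $\psi_t(s)$ be the log-odds of the optimal action at $s$. Then
$$\mathbb E_t\Delta\psi(s)=\eta\,w_t(s)\big(g_t(s)-\tau\psi_t(s)\big).$$
Here $w_t(s)$ is $\pi_t(s,0)\pi_t(s,1)$ times the probability of visiting $s$, and $g_t(s)$ is the expected $\hat K$ of the optimal action minus that of the other action. Because $\lambda=1$, we have $|g_t(s)|\le3$ at every state. At the leaves, $g_t\ge2-1/m$.

Put $R=3/\tau+4$ and $\delta=m^{-2}$, and stop the process when some $|\psi_t(s)|$ exceeds $R$. Until then, for $m$ large depending on $\tau$, we have $\tau w_t(s)\ge\delta$ and $|\Delta\psi(s)|\le\eta m$.

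By Azuma's inequality, the stopped martingale part of $\psi(s)$ changes by more than $1+\eta\delta n/2$ over a given window of $n$ episodes with probability at most
$$2\exp\Big(-\frac{(1+\eta\delta n/2)^2}{8n\eta^2m^2}\Big)\le2\exp\Big(-\frac{\delta}{4\eta m^2}\Big)\le2e^{-m^{16}/4}.$$
With probability at least $0.999$, this happens for no state and no window in $(t_0,e^m]$. Work on that event.

Suppose that, from time $k$ on, the drift of $\psi(s)$ is at least $\eta\delta$ whenever $\psi(s)<b$. Considering the last time at which $\psi(s)\ge b$, if there is one, gives
$$\psi_t(s)\ge\min\big(b-2,\ \psi_k(s)-1+\eta\delta(t-k)/2\big).\tag{13}$$
The same statement holds for $-\psi(s)$. Let $n_1=\lceil2(R+1/\tau)/(\eta\delta)\rceil$. We apply (13) three times.

1. Take $b=-3/\tau-1$, for both signs and every state. This gives $|\psi_t(s)|\le R-1$, so the process never stops.
2. Take $b=1/\tau$ at the leaves. From time $t_0+1+n_1$ on, every leaf plays its bad action with probability at most $e^{2-1/\tau}$.
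3. From that time on, $g_t(o)\ge\frac14-2e^{2-1/\tau}-\tau\log2-\frac2m\ge\frac15$. Take $b=1/(10\tau)$ at $o$. After another $n_1$ episodes, $1-p_t\le e^{2-1/(10\tau)}$.

From then on,
$$V^\star-V^{\pi_t}\le\frac{1-p_t}2+2e^{2-1/\tau}\le20e^{-1/(10\tau)}.$$
Finally, $t_0+1+2n_1\le m^3/\eta$ for large $m$. ∎

### B.3 Proof of Lemma 1

Write $\tau=\tau_t$. Fix a state $s$ in one of the $k$ layers, and put $u(s)=\sum_a\pi_t(s,a)\sigma_t^2(s,a)$. We show that
$$\frac{u(s)}{2\tau^2}+H(\pi_t(s,\cdot))\ge\frac12e^{-1-2/\tau}.\tag{14}$$
Let $a$ be a most likely action, so that $H(\pi_t(s,\cdot))\ge1-\pi_t(s,a)$. There are three cases.

- If $\pi_t(s,a)\le1/2$, the entropy is at least $1/2$. This includes every unvisited state.
- If $\pi_t(s,a)>1/2$ and $\sigma_t^2(s,a)\ge2\tau^2$, the first term of (14) is at least $1/2$.
- Otherwise $K(s,a)-K(s,a')\le2+\tau$ for every $a'\ne a$. Hence $1-\pi_t(s,a)\ge\pi_t(s,a')\ge\frac12e^{-1-2/\tau}$.

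Average (14) over the state distribution of each of the $k$ layers, and add the results. By (4),
$$\frac{U_t(\pi_t)}{\tau^2}\ge\frac{U_t(\pi_t)}{2\tau^2}+\mathcal H_t(\pi_t)\ge\frac k2e^{-1-2/\tau}.\qquad∎$$

### B.4 Proof of Theorem 2

Put $\tau_0=\sigma^2/4L$, and consider an episode with $\tau_t\le\tau_0$. We show by backward induction that $J(s)\ge W_{t,\tau_t}(s)$ at every state.

At a visited state, $J(s)=\tau_t\log\sum_ae^{K(s,a)/\tau_t}$, and the claim follows from Assumption 1 and the induction hypothesis. At an unvisited state the first bonus is $\sigma^2/2\tau_t\ge2L$, so
$$J(s)\ge-L+2L+\tau_t\log A\ge W_{t,\tau_t}(s).$$

It follows that $J^{\pi_t}_{t,\tau_t}\ge\mathbb E_tV^\star$. Since $\tau_t$ minimizes $J^{\pi_t}_{t,\tau}$ subject to the cap, every $\tau\le\bar\tau$ satisfies
$$\mathbb E_t(V^\star-V^{\pi_t})\le\frac{U_t(\pi_t)}{2\tau}+\tau L\log A.$$
By (2), the episodes with $\tau_t\le\tau_0$ contribute at most
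$$\frac{\sigma^2SA\iota}{2\tau}+\tau T\log A\tag{15}$$
to the regret, for any fixed $\tau\le\bar\tau$. The unconstrained minimum of (15) is $\sigma\sqrt{2SAT\iota\log A}$.

If $\bar\tau=\tau_0$, every episode has $\tau_t\le\tau_0$. Evaluating (15) at the smaller of $\tau_0$ and the unconstrained minimizer adds at most $\sigma^2SA\iota/2\tau_0=2LSA\iota$.

If $\bar\tau=\infty$, we must also count the episodes with $\tau_t>\tau_0$. Lemma 1 with $k=1$ shows that each of them has
$$U_t(\pi_t)\ge\frac{\sigma^4}{32eL^2}\,e^{-8L/\sigma^2}.$$
By (2), their expected number is at most $32e\,SA\iota L^2\sigma^{-2}e^{8L/\sigma^2}$. Each costs at most $2L$, and $64e<175$. ∎

### B.5 Proof of Theorem 3

**The MDP.** Put $D=L-2$. The actions are $a\in\{0,1\}$. Layer one contains $o$, and layer two contains $z$ and $L^2$ leaves. Layers $3,\dots,L$ form two lanes, with states $y_l^+$ and $y_l^-$.

| State | Reward | Next state |
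|---|---|---|
| $o$ | $0$ | $z$ if $a=0$; a uniform leaf if $a=1$ |
| leaf | $0$ | $y_3^+$ if $a=0$; $y_3^-$ if $a=1$ |
| $z$ | $-a$ | $y_3^+$ with probability $3/4$; otherwise $y_3^-$ |
| $y_l^+$ | $1-a$ | next state in the same lane |
| $y_l^-$ | $-a$ | next state in the same lane |

The prior is the point mass on this MDP, and $V^\star=D$. We take $c$ sufficiently small. The hypothesis forces $L\ge1/c$, so $D\ge\max(8,4L/5)$.

Let $U_t'$ be the part of $U_t(\pi_t)$ collected outside the leaves. Consider three conditions on episode $t$:

1. At most a quarter of the leaves have been visited.
2. Every non-leaf state has been visited.
3. $U_t'\le\sigma^2$.

Under condition 1, any policy in $\Pi_t$ that takes action $1$ at $o$ then reaches $y_3^+$ with probability between $3/8$ and $5/8$. Each lane is therefore entered with probability at least $1/4$.

Let $p=\pi_t(o,1)$. For $l\ge2$, let $w_l$ be the probability that $\pi_t$ takes action $1$ at a non-leaf state in layer $l$, and put $w=\sum_lw_l$. Condition 1 gives
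$$V^{\pi_t}\le\frac{3D}4-\frac{pD}8-w.\tag{16}$$
We first show that $p\le2/N$ in any episode $t\le N$ that satisfies all three conditions. Abbreviate $\tau=\tau_t$, $U=U_t(\pi_t)$ and $\mathcal H=\mathcal H_t(\pi_t)$.

**Step 1: $\tau\le1/4$.** We have $U\le U_t'+\sigma^2\le2cL$. If $\tau>1/4$, Lemma 1 with $k=D$ gives $U\ge De^{-9}/32$. This is impossible for small $c$.

**Step 2: all bonuses are small.** Suppose that $\tau<\bar\tau$ and $\tau\le1/(4(1+\log N))$. By condition 2, $\Pi_t$ contains a policy that plays $0$ at every non-leaf state. Its return is $3D/4$. The equality in (4) therefore gives
$$V^{\pi_t}+2\tau\mathcal H=F_t(\tau)\ge3D/4.$$
Combining this with (16), we get $p+w\le2\tau\mathcal H$.

For all $\gamma\ge0$ we have $H(x)\le\gamma x+\log(1+e^{-\gamma})\le\gamma x+e^{-\gamma}$. Take $\gamma=\log N$. By concavity of entropy,
$$\mathcal H\le H(p)+p\log2+\sum_{l=2}^LH(w_l)\le(1+\log N)(p+w)+\frac LN\le\frac{\mathcal H}2+\frac LN.$$
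Hence $U=2\tau^2\mathcal H\le L/(4N)$. But no count exceeds $N$, so $U\ge L/N$, which is a contradiction.

It follows that every bonus is at most
$$\beta:=\frac{\sigma^2}{2\tau}\le\max\Big(\frac{\sigma^2}{2\bar\tau},\ 2\sigma^2(1+\log N)\Big)\le\frac L{80}\le\frac D{64}.$$

**Step 3: the leaves are avoided.** The policy is optimized along the upper lane, so $J(y_3^+)\ge D$. The lower lane is entered with probability at least $1/4$. By condition 3, the expected uncertainty collected from $y_3^-$ onward is then at most $4\sigma^2$. Thus
$$J(y_3^-)\le4\beta+\tau D\log2\le D/2,$$
and $G:=J(y_3^+)-J(y_3^-)\ge D/2$.

At the root,
$$K(o,0)\ge J(y_3^-)+\tfrac34G,\qquad K(o,1)\le J(y_3^-)+\tfrac58G+2\beta+\tau\log2.$$
Therefore
$$p\le e^{(K(o,1)-K(o,0))/\tau}\le2e^{-D/(32\tau)}\le2e^{-D/8}\le2/N.$$

**Step 4: counting leaf visits.** The first policy is uniform, so the event $E$ that the first episode visits $z$ has probability $1/2$. Let $M$ be the number of episodes $t\le N$ that satisfy condition 1 and visit a leaf. We bound $\mathbb E[M\mathbf 1_E]$ by considering three kinds of episode.

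- On $E$, an episode after the first that satisfies condition 1 but not condition 2 enters the remaining unvisited lane with probability at least $1/4$. The expected number of such episodes is at most $4$.
- The argument for (2), restricted to the fewer than $2L$ non-leaf states, gives $\mathbb E\sum_tU_t'\le4L\sigma^2\iota$. The expected number of episodes that violate condition 3 is thus at most $4L\iota\le8cL^2$.
- By Step 3, episodes that satisfy all three conditions contribute at most $2$ leaf visits in expectation.

Hence $\mathbb E[M\mathbf 1_E]\le6+8cL^2\le L^2/16$.

If condition 1 fails at some $t\le N$, then $M>L^2/4$. By Markov's inequality, this happens together with $E$ with probability at most $1/4$. So with probability at least $1/4$, condition 1 holds in all $N$ episodes. By (16), each of them then has regret at least $D/4$, and
$$\mathcal{BR}(N)\ge DN/16\ge T/20.\qquad∎$$

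## C Future work

Theorem 1 uses a single small step size shared by the actor, the critic and the temperature. It does not cover larger steps, separate timescales, or initial temperatures above a small multiple of $\sqrt S$. Neither lower bound addresses networks that generalize across states, or uncertainty estimated by ensembles.

We have proved that a temperature cap repairs the local solver on every problem satisfying Assumption 1. For the sampled gradient algorithm, we have proved a repair only on our example. It remains open whether some cap or schedule, chosen with the actor's step size in mind, gives ERSAC polynomial regret on all tabular MDPs.
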